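# How Long Is a Long Random Walk? The Mixing Time of the Blocks World

Claude

*Autonomous unpublished manuscript*

## Abstract

Fern, Yoon, and Givan train planning policies on goals produced by random walks, and take the limit of very long walks as their target distribution. We determine how long a walk must be to reach that limit in the blocks world. With $n$ blocks, the worst case requires $n^2$ actions to leading order. Convergence is abrupt and follows a Gaussian curve with standard deviation $(4/\sqrt7)\,n^{7/4}$. More generally, an initial state with tower heights $h_1\ge h_2\ge\cdots$ is forgotten after $2nh_1-\sum_i h_i^2$ actions, up to an explicit error. For a uniformly random initial state the answer is $n^{3/2}$ up to logarithmic factors, and no initial state is forgotten in fewer than order $n^{3/2}\ln n$ actions.

## 1. Introduction

Random walks are a cheap source of planning problems: start somewhere, act at random, and call the final state the goal. Fern, Yoon, and Givan (2006) use such problems to bootstrap approximate policy iteration. They write $\mathcal{RW}_t$ for the problem distribution given by $t$ steps, and aim to perform well on its limit $\mathcal{RW}_*$. Their experiments substitute $t=10{,}000$ for the limit. They do not ask how this length should grow with the number of objects.

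We answer that question for the blocks world, the domain in which they found gradually lengthened walks most useful. Any two configurations of $n$ blocks are at most $4n$ actions apart. However, a random walk reaches a buried block only through fluctuations in the height of its tower, and these are slow. Let $H$ be the height of the tallest initial tower. Counting actions other than no-ops, we prove the following.

- **Every initial state.** The required length is
$$2nH-\sum_i h_i^2+O\big(n^{5/4}\sqrt{H\ln n}+n^{3/2}\ln^5n\big),$$
and it is always $\Omega(n^{3/2}\ln n)$.
- **A uniformly random initial state.** The required length lies between constant multiples of $n^{3/2}\ln n$ and $n^{3/2}\ln^5n$.
- **The worst initial state.** After $n^2+sn^{7/4}$ actions, the total variation distance from the limit tends to the probability that a standard normal variable exceeds $s\sqrt7/4$.

To our knowledge, not even the polynomial order of these lengths was known. The closest result is that of Merle and Salez (2019) for the zero-range process, which we discuss in Section 6.

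Section 2 defines the walk, and Section 3 shows how tall towers erode. Section 4 shows that the walk then quickly forgets both the tower heights and the block names, which gives the first two results. Section 5 treats the worst case. Sections 6 and 7 cover related work and open questions. The longer proofs are in the Appendix.

## 2. Problem Setup

We use the four-operator blocks world with $n$ named blocks and an unlimited table. A state is either *hand-empty* or *holding*, and a held block belongs to no tower. A state $x$ has $k(x)$ towers, with heights $h_i$. We define
$$H=\max_i h_i,\qquad Q=\sum_i h_i^2,\qquad T=2nH-Q .$$
Since $H^2\le Q\le nH$, we have $nH\le T\le\min(2nH,n^2)$. A single tower of $n$ blocks has $T=n^2$.

The number $d(x)$ of legal actions is $k(x)$ in a hand-empty state, where we call them *lifts*. It is $k(x)+1$ in a holding state, where we call them *puts*. As in the implementation of Fern et al., each step is a no-op with fixed probability $p\in(0,1)$, and is otherwise a uniformly random legal action. Every action can be undone, so the limit distribution is $\mu(x)\propto d(x)$.

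Let $D_x(t)$ be the total variation distance between $\mu$ and the law of the state reached from $x$ in $t$ steps. It is nonincreasing in $t$. When goals record all predicates, the distance between $\mathcal{RW}_t$ and $\mathcal{RW}_*$ is the average of $D_x(t)$ over initial states. Dropping predicates cannot increase this distance, and our lower bounds inspect only **on** facts. Our results therefore hold for every set of goal predicates that includes **on**.

Throughout, $\ell=\ln n$ and $n$ is large. The letters $c,C$ denote positive constants that may change between uses. "With high probability" means with probability tending to one, uniformly in the initial state.

**Removing No-ops.** Actions alternate between hand-empty and holding states, and $\mu$ gives each kind probability $1/2$. Among $t=O(n^2)$ steps, the number of actions is $(1-p)t+O(n\ell)$ with high probability, and its parity becomes uniform as $t$ grows. It therefore suffices to study the walk without no-ops, comparing it with $\mu$ conditioned on the appropriate kind of state.

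**Moves.** A *move* is a lift followed by a put. Moves define a Markov chain $P$ on hand-empty states, reversible for $\pi(x)=k(x)/Z$. It is positive semidefinite, being a restriction of the square of a reversible kernel. Its Dirichlet form is
$$\mathcal E(f)=\langle f,(I-P)f\rangle_\pi=\frac1{2Z}\sum_{y\to y'}\frac{(f(y)-f(y'))^2}{d(z)}. \tag{1}$$
The sum is over moves, and $z$ is the intermediate holding state, so $d(z)\le k(y)+1$.

Write $\operatorname{Ent}(u)=\pi(u\ln u)-\pi(u)\ln\pi(u)$. For $f\ge0$, and for any probability measure in place of $\pi$, Jensen's inequality gives
$$\operatorname{Ent}(f^2)\ \ge\ \|f\|_2^2\ln\frac{\|f\|_2^2}{\|f\|_1^2}\ \ge\ \operatorname{Var}(f). \tag{2}$$

**Shapes.** The *shape* of a state is its multiset of tower heights. It evolves as a Markov chain of its own.

To sample from $\pi$, order the blocks uniformly at random and cut the resulting line at a set $S$ of its $n-1$ gaps, chosen with weight $1/|S|!$. Indeed, a state with $k$ towers arises in $k!$ ways, each of weight $1/(k-1)!$. The event $|S|=j$ has weight $\omega_j=\binom{n-1}{j}/j!$. With $K=\lceil\sqrt n\,\ell\rceil$, this gives three facts.

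- **(S1)** A shape with $k$ towers has probability at least $e^{-2\sqrt n}/(k-1)!$, because $\sum_j\omega_j\le\sum_j n^j/j!^2\le e^{2\sqrt n}$.
- **(S2)** We have $\pi(k>K)\le e^{-4K}$, because $\omega_j\le(e^2n/j^2)^j$. For fixed $\epsilon>0$ we also have $\pi(|k-\sqrt n|>\epsilon\sqrt n)\le e^{-c_\epsilon\sqrt n}$. This holds because the decreasing ratio $\omega_{j+1}/\omega_j=(n-1-j)/(j+1)^2$ is bounded away from one when $|j-\sqrt n|>\epsilon\sqrt n/2$.
- **(S3)** Under $\pi$, $H\ge\sqrt n\,\ell/7$ with high probability. By (S2), we can couple $S$ to lie, with high probability, inside a set containing each gap independently with probability $3/\sqrt n$. That set misses a given run of $\lceil\sqrt n\,\ell/7\rceil$ gaps with probability $n^{-3/7+o(1)}$, and there are $n^{1/2-o(1)}$ disjoint runs.

By (S1), a shape with $k\le2\sqrt n$ has probability at least $e^{-2K}$. Stationarity and (S2) then show that, from such a shape and for every $t$,
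$$\Pr(k>K\text{ after }t\text{ moves})\le e^{-2K}. \tag{3}$$

## 3. The Erosion of Tall Towers

Tower heights are easiest to follow at holding states. A *round* is a put followed by a lift. We count rounds from the first holding state, and write $d_r\ge2$ for the number of legal actions after $r$ rounds. A tower keeps its identity until it is emptied.

Consider a round that starts with $d$ legal actions. A given tower receives the put with probability $1/d$. It supplies the lift with probability
$$\frac{d-1}{d}\cdot\frac1{d-1}+\frac1d\cdot\frac1d=\frac1d+\frac1{d^2}.$$
Similarly, the put raises $Q$ by $2(n-1)/d+1$ on average, and the lift lowers it by $2n(1/d+1/d^2)-1$ on average. Thus, for the height $h$ of any tower,
$$E[\Delta h]=-\frac1{d^2},\qquad E[\Delta Q]=2-\frac2d-\frac{2n}{d^2}. \tag{4}$$

The erosion rate $1/d^2$ depends on the rest of the configuration, but it cancels in $2nh-Q$. That quantity has drift $-2+2/d$ per round, or nearly $-1$ per action. This is why $T$ measures the lifetime of the tallest tower.

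To control fluctuations, put $q=Q/(2n)$. For an interval of rounds $[r,r']$, define
$$A=\sum_{r\le u<r'}\frac1{d_u},\qquad B=\sum_{r\le u<r'}\frac1{d_u^2},\qquad e_{r,r'}=C_0\big(\sqrt{A\ell}+\ell\big).$$
A trajectory is *regular* if, over every interval with $0\le r\le r'\le n^3$,
$$|\Delta h+B|\le e_{r,r'},\qquad\Big|\Delta q-\frac{r'-r-A}{n}+B\Big|\le e_{r,r'}. \tag{5}$$
Here and below, a statement about $\Delta h$ covers every tower that is present at the start of the interval and is not emptied before its end.

Let $G_*=\lceil C_1\sqrt n\,\ell\rceil$. For an integer $G\in[G_*,n]$, a *$G$-window* is an interval of $nG$ rounds that starts with $H\le G$ and ends by round $n^3$.

**Proposition 1.** *There are constants $C_0,C_1\ge1$ such that the walk from any state is regular with probability at least $1-n^{-10}$, and such that $w=2C_0n^{1/4}\sqrt{G\ell}$ is at most $G/16$. Every $G$-window of a regular trajectory has the following properties.*

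*(a) Over the whole window, $B\le3G$. For fixed $\epsilon\in(0,1]$, every subinterval $[r,r']$ of $\rho\le\epsilon nG$ rounds has $e_{r,r'}\le\epsilon^{1/4}w$ and $|\Delta(h-q)+\rho/n|\le3\epsilon^{1/4}w$.*

*(b) At every round of the window, $H\le3G$. Once $T/2$ rounds of the window have passed, $H\le8w\le G/2$, where $T$ is evaluated at its first state.*

*(c) Some round of the window has $d\le\sqrt{2n}$.*

The proof is in the Appendix. We now chain windows together. Define
$$W(x)=n^{5/4}\sqrt{H(x)\,\ell},\qquad L=13G_*,\qquad F=\{x\text{ hand-empty}:H\le L,\ k\le K\}.$$
Call a hand-empty state *flat* if $H\le4G_*$ and $k\le2\sqrt n$.

From any $x$, start a window with $G=\max(H(x),G_*)$. An initial lift changes $T$ by $O(n)$, so after $T(x)/2+O(n)$ rounds we have $H\le8w$. From that round on, use consecutive windows, each with $G$ equal to the larger of $G_*$ and the current $H$. By (b), those with $G>G_*$ each halve $H$, so together they last at most $16nw$ rounds. By (b) and (c), the next window leads to a flat state. Hence every regular trajectory reaches a flat state within
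$$T(x)+O\big(W(x)+n^{3/2}\ell\big)\text{ actions.} \tag{6}$$

Further $G_*$-windows keep $H\le L$ through round $n^3/2$. Applying this to a stationary walk gives
$$\pi(H>L)\le n^{-10},\qquad\mu(H>L)\le n^{-10}. \tag{7}$$
Finally, consecutive $4G_*$-windows and (3) show that a walk started in a flat state stays in $F$ for $n^2$ moves with high probability.

## 4. Technical Analysis

It remains to show that a flat state is forgotten quickly. We first treat its shape, then its block names, and then combine the results.

### 4.1 Forgetting Tower Heights

In the cut representation, deleting a cut merges two towers. The walk can imitate this by transferring one tower onto the other, block by block. Comparing the two operations gives a logarithmic Sobolev inequality, proved in the Appendix.

**Proposition 2.** *Let $K',L'\ge1$. If $f$ is a function of the shape that vanishes unless $k\le K'$ and $H\le L'$, then $\operatorname{Ent}(f^2)\le CK'L'^2\ell\,\mathcal E(f)$.*

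Fix an integer $\Lambda=\lceil CKL^2\ell\rceil=\Theta(n^{3/2}\ell^4)$, with $C$ large enough for this proposition and the next.

Start from a flat state whose blocks have been renamed uniformly at random. Let $u_t$ be the $\pi$-density after $t$ moves of the walk killed on leaving $F$. This is a function of the shape, with $\|u_t\|_1\le1$. Put $v_t=\ln\|u_t\|_2^2$, so that $v_0\le2K$. Since $0\le P\le I$, Proposition 2 and (2) give
$$\|u_{t+1}\|_2^2\le\|Pu_t\|_2^2\le\|u_t\|_2^2-\mathcal E(u_t)\le\|u_t\|_2^2\,(1-v_t/\Lambda).$$
Thus $v_{t+1}\le(1-1/\Lambda)v_t$.

At $t=\Lambda\lceil\ell\rceil$ we get $\|u_t\|_2^2\le1+o(1)$. The walk survives with high probability, so
$$\|u_t-1\|_2^2=\|u_t\|_2^2-2\|u_t\|_1+1=o(1).$$
From any flat state, the shape is therefore within $o(1)$ of stationarity after $O(\Lambda\ell)$ moves.

### 4.2 Forgetting Block Names

When two blocks are clear at the same time, the walk may lift them in either order, which can exchange their roles. The next proposition shows that such opportunities are frequent.

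**Proposition 3.** *For distinct blocks $\alpha,\beta$, let $U$ be the set of states in $F$ in which they are not both clear. If $f$ vanishes outside $U$, then $\pi(f^2)\le CKL^2\ell\,\mathcal E(f)$.*

Repeated opportunities make the law of the state almost invariant under every exchange of two names. This yields the following. Both proofs are in the Appendix.

**Proposition 4.** *There is a $t_2=O(\Lambda\ell)$ with the following property. If the shape of a random hand-empty state is within total variation distance $\delta$ of stationarity, then the state $t_2$ moves later is within $2\delta+o(1)$ of $\pi$.*

### 4.3 The Required Walk Length

Together, these results show that a flat state is forgotten after $O(\Lambda\ell)=O(n^{3/2}\ell^5)$ actions. Combining this with (6) and the strong Markov property gives the upper bound in our main result. The lower bound is proved in the Appendix.

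**Proposition 5 (every initial state).** *There are constants $c,C>0$ such that, uniformly over states $x$ as $n\to\infty$,*
$$D_x(t)\to0\quad\text{if}\quad(1-p)\,t\ \ge\ T(x)+CW(x)+Cn^{3/2}\ln^5n,$$
$$D_x(t)\to1\quad\text{if}\quad(1-p)\,t\ \le\ \max\{T(x)-CW(x),\ c\,n^{3/2}\ln n\}.$$

If $H/(\sqrt n\,\ell^5)\to\infty$, both error terms are $o(T)$. The distance then falls from one to zero at $(1+o(1))T(x)$ actions, a phenomenon known as *cutoff*. For example, a fixed number $j$ of equal towers is forgotten after $(1+o(1))\,n^2/j$ actions.

The uniform distribution on hand-empty states is at most $n\pi$. By (7), a uniformly random initial state has $H\le L$ with high probability, and so $T+W=O(n^{3/2}\ell)$. For this initial distribution, $\mathcal{RW}_t$ approaches $\mathcal{RW}_*$ at a length between constant multiples of $n^{3/2}\ln n$ and $n^{3/2}\ln^5n$.

## 5. The Worst Case

When nearly all blocks start in one tower, the distance from the limit is asymptotically the probability that this tower is still tall. Its lifetime obeys a central limit theorem. The Appendix computes the variance, which gives the whole convergence curve.

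**Proposition 6 (worst case).** *Let $\mathcal N$ be a standard normal variable and fix $s\in\mathbb R$. If $(1-p)\,t=n^2+(s+o(1))\,n^{7/4}$, then*
$$\max_xD_x(t)\ \longrightarrow\ \Pr\Big(\mathcal N>\frac{\sqrt7}{4}\,s\Big).$$
*The single tower attains this limit.*

## 6. Related Work

Slaney and Thiébaux (2001) show how to sample blocks-world states uniformly, and that such states have about $\sqrt n$ towers. Their sampler uses knowledge of the domain, whereas the generator of Fern et al. needs only a simulator. Nakhost and Müller (2012) study how long random walks take to hit a goal in models of planning domains. Neither work addresses convergence of the goal distribution. Sharp scrambling times have recently been obtained for sliding puzzles and for the $n\times n\times n$ Rubik's cube (Hough, 2026a, 2026b). In those puzzles the pieces occupy a fixed set of positions.

The closest work is that of Merle and Salez (2019) on the mean-field zero-range process. There, indistinguishable particles jump among $N$ sites at a bounded density $\rho$. They prove cutoff at time $N\big((1+\rho)u_1-\frac12\sum_iu_i^2\big)$, where $Nu_1\ge Nu_2\ge\cdots$ are the initial heights. Our $T$ has the same form, and the picture of tall piles dissolving into a quickly relaxing remainder is theirs. Hermon and Salez (2020) extend the result to other jump rates, again at bounded density.

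These theorems do not cover the blocks world. Its blocks are named and ordered, its towers appear and disappear, and its typical height grows like $\sqrt n$. We replace their fluid limit by the exact cancellation in (4), which also gives error terms. Merle and Salez conjectured a Gaussian profile for their process. Proposition 6 proves the analogous statement for the blocks world.

Several of our tools are borrowed. Sums of squared heights are standard in gambler's ruin with many players (Ross, 2009). Comparison by paths follows Diaconis and Saloff-Coste (1993), and the paths in Proposition 3 adapt the usual logarithmic-energy flow in the plane. Randomizing names through pairwise encounters is familiar from card shuffling (Morris, 2009). The use of entropy production in Proposition 6 follows Guo, Papanicolaou, and Varadhan (1988).

## 7. Summary and Future Work

We determined when a blocks-world walk becomes long. The answer is $n^{3/2+o(1)}$ actions from a random state, $n^2$ in the worst case, and an explicit function of the tower heights in between. Thus the walk length used to approximate $\mathcal{RW}_*$ must grow polynomially faster than the plans to be learned.

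Two limitations remain. For random initial states our bounds differ by a factor of $\ln^4n$, and we do not know whether cutoff occurs there. Also, the results are asymptotic, so they do not certify a particular walk length for the 20 blocks used by Fern et al.

## Appendix A. Omitted Proofs

### Proof of Proposition 1

We use Freedman's (1975) inequality. For a martingale with increments bounded by 2, the probability of a change of size at least $y$, with total conditional variance at most $v$, is at most $2\exp(-y^2/(2v+4y))$.

In one round, $|\Delta h|\le1$ and $|\Delta q|\le1$. The calculation leading to (4) bounds both $E|\Delta h|$ and $E|\Delta q|$ by $3/d$. The two expressions in (5) are therefore martingale changes with total conditional variance at most $3A$, where the first is stopped when its tower is emptied. There are polynomially many choices of $r$, $r'$, the tower and $\lceil A\rceil$. A union bound gives regularity for large $C_0$. Take $C_1=(32C_0)^2$, so that $w\le G/16$.

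*(a)* We have $0\le q\le H/2$. Over the whole window, (5) thus gives $B\le3G/2+e_{r,r'}$. Suppose $B>3G$. Cauchy–Schwarz gives $A\le\sqrt{nGB}\le\sqrt n\,B$. Since $B\ge C_1\sqrt n\,\ell$, it follows that $e_{r,r'}\le B/2$. Then $B\le3G$, a contradiction.

On a subinterval of at most $\epsilon nG$ rounds, Cauchy–Schwarz now gives $A\le\sqrt{3\epsilon n}\,G$. For large $n$, both $e_{r,r'}$ and $A/n\le\sqrt{3G}$ are at most $\epsilon^{1/4}w$. Subtracting the two estimates in (5) completes (a).

*(b)* Let $\Phi=H-q=T/(2n)$, so that $H/2\le\Phi\le H$. Consider the tallest tower $\rho$ rounds into the window. If it was present at the start, (a) gives $\Phi_\rho\le\Phi_0-\rho/n+3w$. Otherwise it was first seen with height one, and (a) gives $\Phi_\rho\le1+3w$. In both cases
$$H_\rho\le2\max(\Phi_0-\rho/n,\,0)+8w,$$
which implies (b).

*(c)* At the end of the window, $q\le G/4$ by (b). So (5) gives $B\ge G-2w-G/4\ge G/2$. The average of $1/d^2$ over the window is then at least $1/(2n)$. $\square$

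### Proof of Proposition 2

We use two published inequalities.

1. (Lee & Yau, 1998; see also Filmus, O'Donnell, & Wu, 2018, Theorem 1.) Let $S$ be a uniform $j$-subset of an $N$-set, with $N\ge2$, and let $\tau$ be a uniform transposition. Then $\operatorname{Ent}(f^2)\le CN\ln N\cdot E(f(S)-f(\tau S))^2$.
2. (Diaconis & Saloff-Coste, 1996.) For a Bernoulli variable with mean $\theta$,
$$\operatorname{Ent}(g^2)\le\theta(1-\theta)\,\frac{\ln((1-\theta)/\theta)}{1-2\theta}\,(g(1)-g(0))^2,$$
with the limiting value at $\theta=1/2$. For independent variables, entropy is at most the sum of the expected one-variable entropies.

View $f$ as a function of the cut set $S$, and put $N=n-1$. Let $\gamma$ be a uniform element of $S$, and define
$$g(j)^2=E[f^2\mid|S|=j],\qquad\delta_j=E[(f(S)-f(S-\gamma))^2\mid|S|=j],$$
with $g\ge0$ and $\delta_0=0$. The chain rule gives
$$\operatorname{Ent}(f^2)=E\big[\operatorname{Ent}(f^2\mid|S|)\big]+\operatorname{Ent}\big(g(|S|)^2\big).$$
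We bound each term by $C\ell\,E[|S|\,\delta_{|S|}]$.

Given $|S|=j$, a transposition changes $S$ with probability at most $2j/N$. When it does, $S\cap\tau S$ is obtained from each of the two uniform $j$-sets by deleting a uniform element. The first inequality therefore bounds the conditional entropy by $C\ell j\delta_j$.

For the second term, $\sum_j\omega_jz^j$ is the $N$th Laguerre polynomial evaluated at $-z$. The zeros $z_i$ of that polynomial are positive, and its coefficients give $\sum z_i=N^2$ and $\sum1/z_i=N$. Hence $|S|$ is distributed as a sum of independent Bernoulli variables $\xi_i$, with means
$$\theta_i=\frac1{1+z_i}\in\Big[\frac1{1+N^2},\ \frac N{N+1}\Big].$$
The second inequality gives
$$\operatorname{Ent}\big(g(|S|)^2\big)\le C\ell\sum_iE\big[\xi_i\,(g(|S|)-g(|S|-1))^2\big].$$
Given $|S|=j$, the set $S-\gamma$ is a uniform $(j-1)$-set. The triangle inequality in $L^2$ thus gives $(g(j)-g(j-1))^2\le\delta_j$, as required.

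Given the state, the order of its towers in the line is uniform. So deleting a uniform cut merges a uniform pair of towers. Let $x^{ij}$ be the result of transferring tower $i$ onto tower $j$, one block at a time. Since $\pi(x)=k/Z$ and $|S|=k-1$,
$$\operatorname{Ent}(f^2)\le\frac{C\ell}Z\sum_x\sum_{i\ne j}\big(f(x)-f(x^{ij})\big)^2 .$$

A nonzero term has $H(x)\le L'$ and $k(x)\le K'+1$, so its transfer takes at most $L'$ moves. A given move lies on at most $L'$ such transfers, because the number of preceding moves determines $(x,i,j)$. Cauchy–Schwarz along each transfer, followed by (1), completes the proof. $\square$

### Proof of Proposition 3

We have $\pi(f^2)=Z^{-1}\sum_{x\in U}k(x)f(x)^2$, and $k\ge n/L\ge4$ on $F$. We join each $x\in U$ to states in which both blocks are clear, where $f=0$. All the paths preserve $k$. This bounds $\sum_xk(x)f(x)^2$ by a weighted sum of $(f(y)-f(y'))^2$ over moves. Call the total weight of a move its *load*. By (1), it suffices to show that each load, multiplied by $k+1$, is $O(KL^2\ell)$.

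**Different towers.** Suppose $\alpha$ and $\beta$ lie under $u$ and $v$ blocks, and put $s_0=u+v\in[1,2L]$. Choose one of the other $k-2\ge k/2$ towers and move these blocks onto it. Order the moves so that, when $s$ blocks remain to be moved, $\lfloor su/s_0\rfloor$ of them lie above $\alpha$. Let $\Delta_s$ be the change in $f$ at the move made when $s$ remain. Cauchy–Schwarz gives
$$f(x)^2\le\Big(\sum_{s=1}^{s_0}\frac1s\Big)\sum_{s=1}^{s_0}s\Delta_s^2\le C\ell\sum_{s=1}^{s_0}s\Delta_s^2 .$$
Sum this over the receiving towers, with weight 2 each.

A move determines the receiving tower, $s$ and $\lfloor su/s_0\rfloor$. For each $s_0\in[s,2L]$, this leaves at most $2s_0/s$ values of $u$. The pair $(u,s_0)$ then determines $x$. So the move lies on $O(L^2/s)$ paths, and its load is $O(L^2\ell)$.

**The same tower.** Say $\alpha$ is above $\beta$, the other case being symmetric. Choose an ordered pair of distinct other towers. Move the blocks down to and including $\alpha$ onto the first. Then move the remaining blocks above $\beta$ onto the second. There are $(k-1)(k-2)\ge k^2/4$ such paths, each of length at most $L$. We give each path weight $4/k$, so that Cauchy–Schwarz charges $4L/k$ to each of its moves.

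A move of the first phase lies on at most $Lk$ paths, since it remains to specify the number of earlier moves and the second tower. A move of the second phase identifies both towers. It lies on at most $L^2$ paths, since it remains to specify the number of earlier moves in each phase. The load is therefore $O(L^2+L^3/k)$. This suffices because $L=O(K)$. $\square$

### Proof of Proposition 4

Fix blocks $\alpha\ne\beta$, and let $\tau$ exchange their names. An *attempt* starts whenever both are clear and no attempt is running. It has four stages. Each stage waits for a certain kind of move and imposes a requirement on it. The attempt ends in failure as soon as a requirement is violated.

1. Wait for a move that lifts or covers $\alpha$ or $\beta$. It must put $\alpha$ on a block other than $\beta$.
2. Wait for another such move. It must put $\beta$ on a block other than $\alpha$. The two blocks now top distinct towers $I,J$, each of height at least two.
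3. Wait for a move that lifts from or puts onto $I$ or $J$. It must lift from one of them and put onto neither.
4. Wait for another such move. It must lift from the other one and put onto neither.

**Success gives symmetry.** Describe each move by its source tower and its destination. In the first successful attempt, exchange the sources of the moves that end stages 3 and 4. Neither $I$ nor $J$ is emptied, and neither is touched between these two moves. The number of legal actions is therefore unchanged at every step.

This exchange is a probability-preserving involution on trajectories. It preserves the time at which the attempt ends and applies $\tau$ to the state at that time. By the Markov property, the law of the state at time $t$, restricted to success by time $t$, is $\tau$-invariant. Hence
$$\|P^t(x,\cdot)-\tau P^t(x,\cdot)\|_{TV}\le\Pr\nolimits_x(\text{no success by time }t). \tag{8}$$

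**Success is likely.** In every stage, the awaited move has probability between $1/k$ and $4/k$. In $F$, where $k\ge4$, a move meeting the requirement has probability at least $1/(2k)$. So, given the past, an attempt fails without leaving $F$ with probability at most $1-8^{-4}$.

Start from $\pi$ and run for $2M$ periods of $4\Lambda$ moves each, where $M=\Theta(\ell)$ is even. Put $t_2=8M\Lambda$. We exclude four events.

- *The walk leaves $F$.* By (7) and (S2), this has probability at most $n^{-8}$.
- *Some stage lasts at least $\Lambda$ moves.* This has probability at most $t_2(1-1/n)^{\Lambda-1}$.
- *The walk stays in $U$ throughout at least $M/2$ of the odd-numbered periods.* Proposition 3 and $P\ge0$ give $\|1_UP1_U\|\le1-1/\Lambda$. Multiplying operator norms bounds the probability for any fixed $M/2$ periods by $e^{-2M}$. So this event has probability at most $2^Me^{-2M}$.
- *The first $M/2$ attempts all fail without leaving $F$.* This has probability at most $(1-8^{-4})^{M/2}$.

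Outside these events, both blocks are clear at some time in each of $M/2$ odd-numbered periods. An attempt is shorter than a period, so at least $M/2$ attempts are completed by time $t_2$, and one succeeds. If $M/\ell$ is large enough, the probability of no success is $O(n^{-8})$.

**All pairs.** Let $\eta(x)$ be the maximum over pairs of the right side of (8) at time $t_2$. It depends only on the shape of $x$, and $\pi(\eta)=O(n^{-6})$. Every renaming is a product of at most $n$ transpositions. So $P^{t_2}(x,\cdot)$ is within $\min(1,n\eta(x))$ of its average over all renamings.

For the given random initial state, this bound has mean at most $\delta+o(1)$. The averaged final law is invariant under renaming, and its shape is within $\delta$ of stationarity. It is therefore within $\delta$ of $\pi$. $\square$

### Proof of Proposition 5

Only the lower bound remains. Consider a regular trajectory and its first window, with $G=\max(H,G_*)$. Here $H,T,W$ refer to $x$. At round zero, the tallest tower of $x$ has $h-q\ge T/(2n)-1\ge H/2-1$.

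The bound $T-CW$ matters only when it is positive. For large $C$ this forces $H\ge G_*$, and then $w$ and $L$ are both $O(W/n)$. For the first $T/2-CW/4$ rounds, Proposition 1(a) keeps the height of the tower at least
$$\frac{CW}{4n}-1-3w>L .$$
By (7), a tower this tall has vanishing probability under $\mu$.

For the other bound, take $\epsilon^{1/4}=1/(100C_1)$ and consider the first $\epsilon nG=\Omega(n^{3/2}\ell)$ rounds.

If $H\ge\sqrt n\,\ell/16$, then $G\le17C_1H$. By Proposition 1(a), the tallest tower keeps height at least $H/2-1-\epsilon^{1/4}G\ge2$. Its lowest **on** fact therefore remains true. By symmetry, any given **on** fact has probability at most $1/(n-1)$ under $\mu$.

Otherwise $G=G_*$. By (5) and Proposition 1(a), no tower gains more than $\epsilon^{1/4}G/16$ in height. All heights then stay below $\sqrt n\,\ell/8$, which has vanishing probability under $\mu$ by (S3). $\square$

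### Proof of Proposition 6

States with $T(x)<n^2-n^{1.8}$ have $D_x(t)\to0$ by Proposition 5. Consider any sequence of states with $T(x)\ge n^2-n^{1.8}$, and call the tallest initial tower the *old tower*. After $r$ rounds, let $h_r$ be its height, and put $m_r=n-h_r$ and $R_r=Q_r-h_r^2\le m_r^2$. Let $\zeta$ be the first round with $h_r\le n^{2/3}$. We will show that
$$\frac{2\zeta-T(x)}{n^{7/4}}\ \Longrightarrow\ \frac4{\sqrt7}\,\mathcal N. \tag{9}$$

**Step 1: The other towers become short.** Apply Proposition 1(a) with $G=n$. Over the first $n^2$ rounds, $B\le3n$ and $A=O(n^{3/2})$. Since $2nh-Q=n^2-m^2-R$, we also have
$$m_r^2+R_r=2r+O(n^{1.8}) \tag{10}$$
while the old tower lasts. In particular, $r-O(n^{1.8})\le m_r^2\le2r+O(n^{1.8})$.

By round $\lceil n^{1.9}\rceil$, the old tower has lost at least $n^{0.95}/2$ in height. By (5), $B\ge n^{0.95}/3$ over this interval. So the first round $\sigma$ with $d\le\sqrt n$ occurs within it. By (3), except with probability $n^2e^{-2K}$, we have $k\le K$ from then until round $n^2$.

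Let $r_1=\lceil n^{1.96}\rceil$. At round $\sigma$, the other towers have heights $O(n^{0.95})$. Applying (5) and (10) to the old tower gives $B\ge n^{0.98}/2$ over $[\sigma,r_1]$. By (5), those other towers have all been emptied by round $r_1$.

For a tower created after round $\sigma$, we have $A\le(K+1)B$ over any interval of its life up to round $n^2$. So its height is at most
$$1-B+C_0\big(\sqrt{(K+1)B\ell}+\ell\big)=O(K\ell).$$

Put $L_1=\sqrt n\,\ell^3$. Let $F_1$ be the set of hand-empty states with $k\le K$ and at most one tower taller than $L_1$. With probability at least $1-n^{-9}$, all towers except the old one have height at most $L_1$ between rounds $r_1$ and $n^2$, and all hand-empty states in that range lie in $F_1$. Then $R_r\le nL_1$, and (10) gives
$$m_r^2=2r+O(n^{1.8})\quad(r_1\le r\le\zeta),\qquad 2\zeta=n^2+O(n^{1.8}). \tag{11}$$

**Step 2: There are usually about $\sqrt m$ towers.** Fix $\epsilon>0$. Let $Y$ be the set of states in $F_1$ with
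$$H\ge n^{2/3},\qquad m:=n-H\ge\epsilon n,\qquad|k-\sqrt m|>\epsilon\sqrt n .$$
We claim that every function $f$ of the shape that vanishes outside $F_1$ satisfies
$$\pi(f^21_Y)\le C_\epsilon n^{-1/2}\big(KL_1^2\ell\,\mathcal E(f)+\pi(f^2)\big). \tag{12}$$

Fix the contents of a tower of height between $n^{2/3}$ and $(1-\epsilon)n$. View $f$ as a function on the blocks world formed by the remaining $m$ blocks, with stationary law $\pi_m$. By (S2), $Y$ has probability at most $e^{-\lambda}$ there, where $\lambda=c_\epsilon\sqrt n$. The variational formula for entropy gives
$$\lambda\,\pi_m(f^21_Y)\le\operatorname{Ent}_{\pi_m}(f^2)+\pi_m(f^2)\ln2 .$$
Bound the entropy by Proposition 2. Restoring the tall tower adds one to $k$ and to $d(z)$. So, apart from the normalizing constant, it changes the weights in $\pi$ and in (1) by at most a factor of two. A state in $F_1$ has at most one such tall tower. Summing over its possible contents proves (12).

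Now rename the initial blocks uniformly at random, which does not affect heights. Let $u_r$ be the $\pi$-density of the hand-empty state that follows round $r$. By (S1) and Step 1,
$$\operatorname{Ent}(u_{r_1})\le E\ln\frac1{\pi(\text{shape})}=O(K\ell).$$
By the chain rule, a lift lowers the entropy by the stationary average of $\operatorname{Ent}(u_r\mid z)$, where $z$ is the resulting holding state. By (2), this is at least $E\operatorname{Var}(\sqrt{u_r}\mid z)=\mathcal E(\sqrt{u_r})$. A put cannot raise the entropy. Hence
$$\sum_{r\ge r_1}\mathcal E(\sqrt{u_r})=O(K\ell).$$

For $r_1\le r<n^2$, take $f_r=\sqrt{u_r}\,1_{F_1}$. Since $\mathcal E(g)\le\pi(g^2)$ for all $g$, we have $\mathcal E(f_r)\le2\mathcal E(\sqrt{u_r})+2n^{-9}$. Summing (12) shows that the expected number of visits to $Y$ in this range is $O_\epsilon(n^{3/2}\ell^{10})$.

Let $\epsilon$ tend to zero slowly, and use (11). With high probability, all but $o(n^2)$ of the rounds $r<\zeta$ satisfy $r\ge r_1$ and
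$$m_r=(1+o(1))(2r)^{1/2},\qquad d_r=(1+o(1))(2r)^{1/4}. \tag{13}$$

**Step 3: The variance.** By (4),
$$M_r=2nh_r-Q_r+2r-2\sum_{u<r}\frac1{d_u}$$
is a martingale when stopped at $\min(\zeta,n^2)$. Its increments are $O(n)$, with conditional variances $O(n^2/d_r)$. Since $B\le3n$, Cauchy–Schwarz shows that any $o(n^2)$ rounds contribute $o(n^{7/2})$ to the total conditional variance.

Consider a round satisfying (13). The old tower changes height with probability $2/d+O(1/d^2)$, and then $2nh-h^2$ changes by $\pm2m+O(1)$. The change in $R$ has size $O(L_1)$ and mean absolute value $O(n/d)$, so its second moment is $o(n^2/d)$. The conditional variance is therefore $(8m^2+o(n^2))/d$. By (11), (13) and $A=O(n^{3/2})$, the total is, in probability,
$$\sum_{r<n^2/2}8(2r)^{3/4}+o(n^{7/2})=\Big(\frac{16}7+o(1)\Big)n^{7/2}.$$

We now use the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1). It says that if the increments are uniformly $o(\sigma_n)$, and the total conditional variance divided by $\sigma_n^2$ tends to one in probability, then the total change divided by $\sigma_n$ converges in law to $\mathcal N$. Here $M_0=T(x)+O(n)$, and $M_\zeta=2\zeta+O(n^{5/3})$ with high probability. This proves (9).

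**Step 4: The distance.** Before round $\zeta$ we have $H>n^{2/3}$, an event of vanishing probability under $\mu$ by (7). At round $\zeta$, all heights are at most $n^{2/3}$ with high probability. By Proposition 5 and the strong Markov property, the walk is within $o(1)$ of $\mu$ after $O(n^{5/3})$ further steps.

This delay and the fluctuations caused by no-ops are both $o(n^{7/4})$. Since the limit in (9) is continuous,
$$D_x(t)=\Pr\Big(T(x)+\frac4{\sqrt7}\,n^{7/4}\mathcal N>(1-p)t\Big)+o(1).$$
This holds along every sequence of states under consideration. The probability increases with $T(x)$, whose maximum $n^2$ is attained by the single tower. $\square$
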